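# Step-Size Thresholds for a Composite Algorithm for Equilibrium Problems and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree, Kamraksa, and Wangkeeree (2011) averaged the powers of finitely many asymptotically nonexpansive mappings with an equilibrium step of size $r<2\alpha$, where $\alpha$ is the inverse-strong monotonicity constant. We study how far $r$ can be increased. Under their hypotheses, the exact range is $0<r\le2\alpha$. Those hypotheses force the powers to converge to a nonexpansive retraction. Suppose that this convergence holds at a uniform rate, fast enough relative to the viscosity parameters, and that the averaging weights tend to $\mu\in(0,1)$. Then strong convergence persists up to a threshold $r^*(\mu)>2\alpha$, even when the retraction is not averaged. We compute $r^*(\mu)$ for $\mu\le0.638$ and for $\mu\ge0.759$, and bound it in between. For example, $r^*(1/2)=\frac23(7-\sqrt{10})\alpha$. When the equilibrium problem is an unconstrained equation, we find the exact range, under the same assumptions, for every $\mu$.

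## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The mapping $A:C\to H$ is $\alpha$-inverse-strongly monotone:
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
A mapping $S:C\to C$ is *asymptotically nonexpansive* [1] if its powers $S^p$ have Lipschitz constants $L_p\ge1$ with $L_p\to1$. A nonexpansive mapping $Q:C\to C$ with $Q^2=Q$ is a *nonexpansive retraction*.

For a bifunction $\phi:C\times C\to\mathbb R$, the general equilibrium problem [2, 3] asks for $z\in C$ with
$$\phi(z,y)+\langle Az,y-z\rangle\ge0,\qquad y\in C.\tag{1.1}$$
Its solution set is written EP. Let $S_1,\dots,S_N$ be asymptotically nonexpansive, and assume that $\Omega=\mathrm{EP}\cap\bigcap_i\mathrm{Fix}(S_i)$ is nonempty. Let $F:C\to H$ be Lipschitz and $\delta$-strongly monotone, let $f:C\to H$ be a $\rho$-contraction, and let $\gamma>0$ satisfy $\gamma\rho<\delta$. We seek the unique $x^*\in\Omega$ such that
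$$\langle(F-\gamma f)x^*,z-x^*\rangle\ge0,\qquad z\in\Omega.\tag{1.2}$$

Combettes and Hirstoaga [4] developed resolvent methods for equilibrium problems. Yao and Liou [5] averaged a resolvent step with a viscosity step for one nonexpansive mapping. Wangkeeree, Kamraksa, and Wangkeeree [6] extended that scheme to the present setting. Put $W_n=S_i^p$, where $n+1=(p-1)N+i$ and $1\le i\le N$, and let $1+h_n\ge1$ be a Lipschitz constant of $W_n$. Starting from $x_0\in C$, their algorithm is
$$
\begin{aligned}
&u_n\in C,\quad\phi(u_n,y)+\langle Ax_n,y-u_n\rangle+\tfrac1r\langle y-u_n,u_n-x_n\rangle\ge0\quad(y\in C),\\
&q_n=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nF)W_nx_n],\\
&x_{n+1}=\mu_nq_n+(1-\mu_n)u_n.
\end{aligned}\tag{1.3}
$$
We always assume that $\alpha_n\in(0,1]$ and $\mu_n\in[0,1]$ satisfy

**(C1)** $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_{n+1}/\alpha_n\to1$, and $h_n/\alpha_n\to0$;

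**(C2)** $0<\liminf\mu_n\le\limsup\mu_n<1$.

All these assumptions follow from those of [6, Theorem 3.1]; for $F$ and $\gamma$, see [6, Lemma 2.7]. That theorem asserts $x_n\to x^*$ for $0<r<2\alpha$. Its further hypotheses include the following condition, of the type introduced in [7]:

**(H1)** $\sum_n\sup_{x\in B}\|W_{n+1}x-W_nx\|<\infty$ for every bounded $B\subseteq C$.

On the other hand, steps larger than $2\alpha$ are known for related splitting methods. The results of Giselsson and Moursi [8] and Bartz, Dao, and Phan [9] allow $r<2\alpha(1+\mu)$ in the relaxed forward-backward iteration $x_{n+1}=\mu x_n+(1-\mu)u_n$. See [10] for three operators. For $x_{n+1}=\mu Qx_n+(1-\mu)u_n$ with a $\vartheta$-averaged mapping $Q$, the calculus in [9, Propositions 2.4 and 2.5] gives convergence when $r<4\alpha$ and
$$\mu\vartheta+(1-\mu)\frac{2\alpha}{4\alpha-r}<1.\tag{1.4}$$
For a metric projection this means $r<4\alpha/(2-\mu)$. For a retraction that is not averaged, such as $x\mapsto|x|$ on $\mathbb R$, one must take $\vartheta=1$, and (1.4) gives only $r<2\alpha$.

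Condition (H1) makes $W_n$ converge to a nonexpansive retraction, and every nonexpansive retraction occurs as such a limit. We show that idempotence of the limit is enough to pass $2\alpha$, provided that the convergence has a rate:

**(H2)** There are $Q:C\to C$ and $\varepsilon_n\ge0$ with $\varepsilon_n^2/\alpha_n\to0$ such that $\|W_nx-Qx\|\le\varepsilon_n(1+\|x\|)$ for all $x\in C$.

When $C$ is bounded and (H1) holds, (H2) only asks that $\alpha_n$ decrease slowly enough.

For $\mu\in(0,1)$, put $\nu=1-\mu$ and $\sigma=\mu/\nu$. Let $\kappa_0(\mu)$ be the smaller root of the quadratic
$$\psi(k)=(1+\sigma-\sigma k)(\sigma-3k)-k.\tag{1.5}$$
Since $\psi(0)>0>\psi(\sigma/3)$, we have $0<\kappa_0<\sigma/3$, and $\psi<0$ on $(\kappa_0,\sigma/3]$. Set
$$\mu_-=\frac{17-\sqrt{65}}{14}=0.6384\ldots,\qquad\mu_+=\frac{\sqrt{57}-3}{6}=0.7583\ldots.$$
Let $r^*(\mu)$ be the supremum of the numbers $r_0$ such that $x_n\to x^*$ for all $r\in(0,r_0)$ and all data satisfying (H2) and $\mu_n\to\mu$. We prove the following.

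**(I)** The threshold is
$$r^*(\mu)=\begin{cases}2\alpha(1+\kappa_0(\mu)),&0<\mu\le\mu_-,\\2\alpha(1+\mu),&\mu_+\le\mu<1.\end{cases}$$
For $\mu_-<\mu<\mu_+$ we obtain only bounds, which give $3\alpha\le r^*(\mu)<3.52\alpha$. For the limit $\mu=1/2$ in [6, Example 3.2], the threshold is $\frac23(7-\sqrt{10})\alpha=2.558\ldots\alpha$.

**(II)** Suppose that $C=H$ and $\phi=0$. For every $\mu\in(0,1)$, convergence holds for all data satisfying (H2) and $\mu_n\to\mu$ exactly when $r<2\alpha(1+\kappa_1(\mu))$, where
$$\kappa_1(\mu)=\frac{\sqrt{4+\mu^2}-2+\mu}{4(1-\mu)}.\tag{1.6}$$

**(III)** Under (H1) alone, and also under the full hypotheses of [6] on the other data, the exact range is $0<r\le2\alpha$. With neither (H1) nor (H2), convergence still holds for $r<2\alpha$, and this range is exact for $N\ge2$.

The main results are (I) and (II). Their proofs use the fact that $q_n$ is nearly fixed by $Q$, so that $q_{n+1}$ can hardly be farther from $q_n$ than $x_{n+1}$ is. The symmetric form of this property is the nonspreading inequality of Kohsaka and Takahashi [11]. The method of combining operator inequalities into a quadratic Lyapunov function comes from control theory and performance estimation [12, 13]. The method of disproving convergence by interpolating a cycle appears in [14].

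## 2. Preliminaries

The bifunction is subject to the usual conditions:

**(A1)** $\phi(x,x)=0$;

**(A2)** $\phi(x,y)+\phi(y,x)\le0$;

**(A3)** $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

**(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous.

By [4], for each $r>0$ and $x\in H$ there is a unique $z=T_rx\in C$ with $\phi(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover,
$$\|T_rx-T_ry\|^2\le\langle T_rx-T_ry,x-y\rangle.\tag{2.1}$$
Write $U=T_r(I-rA)$. Then $u_n=Ux_n$ and $\mathrm{Fix}(U)=\mathrm{EP}$.

**Lemma 2.1** (compare [8, 9]). *For $x,y\in C$, put $a=r(Ax-Ay)$ and $d=(Ux-x)-(Uy-y)$. Then*
$$\|x-y\|^2-\|Ux-Uy\|^2\ge\|d\|^2+2\langle a,d\rangle+\frac{2\alpha}r\|a\|^2\ge\Big(1-\frac r{2\alpha}\Big)\|d\|^2.\tag{2.2}$$

*Proof.* By (2.1), $\|Ux-Uy\|^2\le\|x-y\|^2-\|d\|^2-2\langle a,x-y+d\rangle$. Use $\langle a,x-y\rangle\ge(\alpha/r)\|a\|^2$, and then minimize over $a$. □

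**Lemma 2.2** (compare [15]). *Let $S$ be asymptotically nonexpansive, or let $S=U$ with $r<4\alpha$. If $y_n\in C$, $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$, then $Sy=y$.*

*Proof.* In the first case, put $l=\limsup\|y_n-y\|^2$. For each $p$ we have $y_n-S^py_n\to0$, so
$$l+\|y-S^py\|^2=\limsup\|y_n-S^py\|^2\le L_p^2l.$$
Hence $S^py\to y$, and $Sy=y$. In the second case, apply this to $tI+(1-t)U$, which is nonexpansive by (2.2) for $t=\max\{0,r/(2\alpha)-1\}<1$. □

**Lemma 2.3.** *Under (H1) or (H2), $W_n$ converges uniformly on bounded sets to a nonexpansive retraction $Q$, and $\mathrm{Fix}(Q)=\mathrm{Fix}(S_i)$ for every $i$.*

*Proof.* The convergence is immediate, and $Q$ is nonexpansive because $h_n\to0$. Since $(S_i^p)_p$ is a subsequence of $(W_n)$, we have $S_iQx=\lim_pS_i^{p+1}x=Qx$. Also $Qx=x$ whenever $S_ix=x$. □

If $C$ is bounded and (H1) holds, one may take $\varepsilon_n=\sum_{j\ge n}\sup_C\|W_{j+1}x-W_jx\|$. Both (C1) and (H2) then hold if, for large $n$, the $\alpha_n$ are the Cesàro means of a positive decreasing null majorant of $\varepsilon_n+\sqrt{h_n}$.

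For the sequence (1.3), put
$$
\begin{gathered}
s_n=\|x_n-x^*\|^2,\qquad g=\gamma f(x^*)-Fx^*,\qquad\beta=\delta-\gamma\rho,\\
D_n=s_n-\|u_n-x^*\|^2+\mu_n\|u_n-q_n\|^2,\qquad Z_n=2\mu_n\alpha_n\big(\langle g,q_n-x^*\rangle-\beta s_n\big).
\end{gathered}
$$

**Lemma 2.4.** *For every $r>0$, we have $\|q_n-W_nx_n\|=O(\alpha_n)\sqrt{1+s_n}$ and*
$$s_{n+1}\le s_n-(1-\mu_n)D_n+Z_n+o(\alpha_n)(1+s_n).\tag{2.3}$$

*Proof.* The first estimate follows from $\|q_n-W_nx_n\|\le\alpha_n\|\gamma f(x_n)-FW_nx_n\|$. Let $t_n=\|W_nx_n-x^*\|^2\le(1+h_n)^2s_n$. Dropping the projection and expanding the square gives
$$
\begin{aligned}
\|q_n-x^*\|^2&\le(1-2\delta\alpha_n)t_n+2\gamma\rho\alpha_n\sqrt{s_nt_n}+2\alpha_n\langle g,q_n-x^*\rangle+O(\alpha_n^2)(1+s_n)\\
&\le(1-2\beta\alpha_n)s_n+2\alpha_n\langle g,q_n-x^*\rangle+o(\alpha_n)(1+s_n).
\end{aligned}
$$
Insert this in the identity $s_{n+1}=\mu_n\|q_n-x^*\|^2+(1-\mu_n)(s_n-D_n)$. □

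When $r>2\alpha$, the term $D_n$ can be negative. The next two lemmas compensate for this by comparing consecutive steps.

Fix $\mu,\kappa\in(0,1)$, and put $\theta=1+\kappa$ and $m=1+\sigma(1-\kappa)$. For a *state* $X=(x,q,u,w)\in H^4$, define
$$
\begin{gathered}
e=x-q,\qquad v=u-q,\qquad\omega=u-w,\qquad\xi=\mu q+\nu u-x=\nu v-e,\\
R=\|e\|^2+\|v\|^2+\|\omega\|^2,\qquad E=\kappa\|u-x\|^2-\mu\|v\|^2-\theta\|\omega\|^2.
\end{gathered}
$$
Since $\|\xi\|^2=\mu\|e\|^2+\nu\|u-x\|^2-\mu\nu\|v\|^2$, we have
$$E=\frac\kappa\nu\|\xi\|^2-\sigma\kappa\|e\|^2-(1-\kappa)\mu\|v\|^2-\theta\|\omega\|^2.\tag{2.4}$$
Primes refer to a second state $X'$, and $\Delta q=q'-q$, and so on. Call the pair $(X,X')$ *linked* if
$$\Delta x=\xi,\qquad\|\Delta q\|\le\|x'-q\|,\qquad\|\Delta q\|\le\|x-q'\|.\tag{2.5}$$
For a linked pair, $x'-q=e+\xi=\nu v$, $x-q'=e'-\xi$ and $\Delta e=\xi-\Delta q$. Consequently,
$$\xi'=\mu\Delta q+\nu\Delta u,\qquad\|\Delta q\|\le\nu\|v\|,\qquad\|\Delta q\|^2-\langle\xi,\Delta q\rangle\le\tfrac12(\|e\|^2+\|e'\|^2).\tag{2.6}$$
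The last inequality comes from squaring and adding the two inequalities in (2.5).

**Lemma 2.5.** *For $p_0\ge\kappa/2$, define*
$$G=\frac{p_0}\nu\|\xi\|^2-\frac{\sigma\kappa}2\|e\|^2-\frac\theta2\|\omega\|^2,\tag{2.7}$$
$$\Phi=(1+\sigma)(\kappa-p_0)\|\xi\|^2-\sigma m\|\Delta q\|^2+\sigma\kappa\langle\xi,\Delta q\rangle+\frac{p_0}{1+\sigma}\|\sigma\Delta q+\Delta u\|^2.$$

(i) *We have $G\ge E/2$, and every linked pair satisfies $E+G'-G\le\Phi-\frac\theta4\|\Delta\omega\|^2$.*

(ii) *Define $k$ by $m(\sigma-3k)=k$, and assume that $\sigma\kappa\le mk$. Put*
$$\lambda=1+2k,\qquad c=1-\frac{2k}\sigma=\frac{1+m}{1+3m},\qquad p_0=mc+\frac\kappa2.$$
*Then, for arbitrary vectors $\xi,\Delta q,\Delta u$ and $\hat u=\Delta u+\lambda\xi$,*
$$\Phi\le\big(\kappa\lambda-k-k^2(1-\kappa)\big)\|\xi\|^2-2p_0\langle\xi,\hat u\rangle+\frac{p_0}{\lambda-k/2}\|\hat u\|^2.\tag{2.8}$$

*Proof.* (i) Identity (2.4) gives $G\ge E/2$ and
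$$
\begin{aligned}
E+G'-G={}&\frac{\kappa-p_0}\nu\|\xi\|^2+\frac{p_0}\nu\|\xi'\|^2-(1-\kappa)\mu\|v\|^2\\
&-\frac{\sigma\kappa}2(\|e\|^2+\|e'\|^2)-\frac\theta2(\|\omega\|^2+\|\omega'\|^2).
\end{aligned}
$$
Apply (2.6) and $\|\omega\|^2+\|\omega'\|^2\ge\frac12\|\Delta\omega\|^2$.

(ii) Put $\hat q=\Delta q+c\xi$. Since $\sigma c+\lambda=1+\sigma$, expansion gives
$$\Phi=(\kappa\lambda-\sigma mc^2)\|\xi\|^2-2p_0\langle\xi,\hat u\rangle+\frac{p_0}{1+\sigma}\|\sigma\hat q+\hat u\|^2-\sigma m\|\hat q\|^2.$$
From $k=\sigma m/(1+3m)$ we get
$$\sigma mc^2=k\Big(1+\frac{m(m-1)}{1+3m}\Big)=k+k^2(1-\kappa).$$
Let $\Lambda=\lambda-\sigma\kappa/(2m)\ge\lambda-k/2>0$. Then $\sigma/m+\Lambda/p_0=(1+\sigma)/p_0$. The Cauchy–Schwarz inequality therefore yields
$$\frac{p_0}{1+\sigma}\|\sigma\hat q+\hat u\|^2\le\sigma m\|\hat q\|^2+\frac{p_0}\Lambda\|\hat u\|^2,$$
and (2.8) follows. □

Now define
$$\kappa(\mu)=\begin{cases}\kappa_0(\mu),&0<\mu\le\mu_-,\\1/2,&\mu_-<\mu<\mu_+,\\\mu,&\mu_+\le\mu<1.\end{cases}\tag{2.9}$$

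**Lemma 2.6.** *Let $\kappa=\kappa(\mu)$. There is a linear combination $G$ of inner products of $e,v,\omega$ such that $G\ge E/2$, and such that $E+G'-G\le0$ for every linked pair with*
$$\|\Delta w\|\le\|\Delta x\|,\qquad\langle\Delta u,\theta\Delta w-\kappa\Delta x-\Delta u\rangle\ge0.\tag{2.10}$$

*Proof. Case 1: $\mu\le\mu_-$.* Here $\sigma\le\sigma_-:=(\sqrt{65}-1)/4<2$, so $\psi(1/2)=(2\sigma^2+\sigma-8)/4\le0$. Thus $\kappa\le1/2$ and $m-\sigma=1-\sigma\kappa>0$. By (1.5), Lemma 2.5(ii) applies with $k=\kappa$, and
$$p_0=\frac{\kappa(1+m)}\sigma+\frac\kappa2\ge2\kappa.$$
Take $G$ from (2.7). Inequality (2.8) becomes
$$\Phi\le\theta\kappa^2\|\xi\|^2-2p_0\langle\xi,\hat u\rangle+\frac{p_0}{\lambda-\kappa/2}\|\hat u\|^2.\tag{2.11}$$

Put $\hat w=\Delta w+\xi$. Then $\Delta\omega=\hat u-\hat w-2\kappa\xi$, and (2.10) reads
$$2\langle\xi,\hat w\rangle-\|\hat w\|^2\ge0,\qquad\langle\hat u-\lambda\xi,\theta\hat w-\hat u\rangle\ge0.$$
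Define the positive numbers $p_2=(2p_0-\theta\kappa)/\lambda$ and $p_1=\theta(\kappa+\lambda p_2)/2$. Add $p_1$ times the first expression and $p_2$ times the second to $-\frac\theta4\|\Delta\omega\|^2$. The terms in $\langle\xi,\hat w\rangle$ cancel, leaving
$$
\begin{aligned}
-\frac\theta4\|\Delta\omega\|^2\le{}&-\theta\kappa^2\|\xi\|^2+2p_0\langle\xi,\hat u\rangle-\Big(\frac\theta4+p_2\Big)\|\hat u\|^2\\
&+\frac{\theta(1+2p_2)}4\big(2\langle\hat u,\hat w\rangle-\lambda\|\hat w\|^2\big).
\end{aligned}
$$
The last bracket is at most $\|\hat u\|^2/\lambda$. Hence
$$-\frac\theta4\|\Delta\omega\|^2\le-\theta\kappa^2\|\xi\|^2+2p_0\langle\xi,\hat u\rangle-\frac{p_0(\lambda+\kappa)-\theta\kappa^2/2}{\lambda^2}\|\hat u\|^2.\tag{2.12}$$
Since $\theta\le3/2$ and $p_0\ge2\kappa$, we have $\theta\kappa^2/2\le3p_0\kappa/8$. Adding (2.11) and (2.12) gives
$$\Phi-\frac\theta4\|\Delta\omega\|^2\le p_0\Big(\frac1{\lambda-\kappa/2}-\frac{\lambda+5\kappa/8}{\lambda^2}\Big)\|\hat u\|^2\le0,\tag{2.13}$$
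because $(\lambda-\kappa/2)(\lambda+5\kappa/8)-\lambda^2=\kappa(2-\kappa)/16>0$. Lemma 2.5(i) completes this case.

*Case 2: $\mu_-<\mu<\mu_+$.* At $\mu=\mu_-$, Case 1 uses $\kappa=1/2$ and $p_0=1/\sigma_-+1/2\in[1,\sigma_-]$. Keep these two constants in (2.7), and increase $\sigma$. For fixed vectors and $\sigma\ge\sigma_-$,
$$
\begin{aligned}
\frac{\partial\Phi}{\partial\sigma}&=\big(\tfrac12-p_0\big)\|\xi\|^2+\tfrac12\langle\xi,\Delta q\rangle-(1+\sigma-p_0)\|\Delta q\|^2-\frac{p_0\|\Delta q-\Delta u\|^2}{(1+\sigma)^2}\\
&\le-\tfrac12\|\xi\|^2+\tfrac12\langle\xi,\Delta q\rangle-\|\Delta q\|^2\le0.
\end{aligned}
$$
The only conditions on the vectors used in (2.13) were (2.10) with $\Delta x=\xi$, and for fixed $\kappa$ these do not involve $\sigma$. Thus $\Phi\le\frac\theta4\|\Delta\omega\|^2$ remains true, and Lemma 2.5(i) applies again.

*Case 3: $\mu\ge\mu_+$.* Now $\kappa=\mu$. Take
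$$G=\frac1\nu\|\xi-\nu\omega\|^2-\frac{\mu\sigma}2\|e\|^2.$$
By (2.4),
$$G-E/2\ge(1+\sigma/2)\|\xi\|^2-2\langle\xi,\omega\rangle+(1+\nu/2)\|\omega\|^2\ge0.$$
From (2.6), we have $\mu\nu\|v\|^2\ge\sigma\|\Delta q\|^2$ and $\nu^{-1}\|\xi'\|^2=\sigma\|\Delta q\|^2+\|\Delta u\|^2-\mu\|\Delta v\|^2$. Using also $\|e\|^2+\|e'\|^2\ge\frac12\|\Delta e\|^2$, we obtain
$$
\begin{aligned}
E+G'-G\le{}&\|\Delta u\|^2-\|\xi\|^2-\mu\|\Delta v\|^2-\frac{\mu\sigma}4\|\Delta e\|^2\\
&-2\langle\xi',\omega'\rangle+2\langle\xi,\omega\rangle+\nu\|\omega'\|^2-2\|\omega\|^2.
\end{aligned}
$$
Since $\|\xi\|\ge\|\Delta u-\Delta\omega\|$ and $\Delta u=\xi'+\mu\Delta v$,
$$\|\Delta u\|^2-\|\xi\|^2\le2\langle\xi'+\mu\Delta v,\Delta\omega\rangle-\|\Delta\omega\|^2.$$
Substituting this and using $\xi-\xi'=\Delta e-\nu\Delta v$, we find
$$
\begin{aligned}
E+G'-G\le{}&\big[2\langle\Delta v,\mu\omega'-\omega\rangle-\mu\|\Delta v\|^2\big]+\Big[2\langle\Delta e,\omega\rangle-\frac{\mu\sigma}4\|\Delta e\|^2\Big]\\
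&-\|\Delta\omega\|^2+\nu\|\omega'\|^2-2\|\omega\|^2.
\end{aligned}
$$
The two brackets are at most $\mu^{-1}\|\mu\omega'-\omega\|^2$ and $4(\mu\sigma)^{-1}\|\omega\|^2$. With these bounds, all terms containing $\omega'$ cancel, and
$$E+G'-G\le\frac{4-3\mu-3\mu^2}{\mu^2}\|\omega\|^2\le0.\qquad\square$$

The last lemma of this section produces cycles.

**Lemma 2.7.** *Let $0<k<\sigma/3$ and $\zeta\in\mathbb C\setminus\{1\}$ satisfy*
$$M(\sigma-3k)\le k,\qquad\text{where}\quad M=1+2\sigma\frac{1-\operatorname{Re}\zeta}{|1-\zeta|^2}.\tag{2.14}$$
*On $\mathbb R^3=\mathbb R\times\mathbb C$, define $U_0(t,z)=(-(1+2k)t,\zeta z)$. There are a nonexpansive retraction $Q$ with bounded range and $Q0=0$, a contraction $f$, and distinct points $y_\pm$ such that*
$$f(y_\pm)=Qy_\pm,\qquad\mu Qy_\pm+\nu U_0y_\pm=y_\mp.\tag{2.15}$$

*Proof.* Put $c=1-2k/\sigma\in(1/3,1)$. Then (2.14) says that $M(3c-1)\le1-c$. Choose $z_0>0$ so that $d=z_0(\zeta-1)/\sigma$ satisfies $|d|^2=(1+c)(3c-1)$. Define
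$$y_\pm=(\pm1,z_0),\qquad q_\pm=(\mp c,z_0-d),\qquad f(t,z)=(-ct,z_0-d).$$
Direct substitution gives $\mu q_\pm+\nu U_0y_\pm=y_\mp$. Moreover,
$$
\begin{gathered}
\|q_+-q_-\|=2c<\|y_+-y_-\|,\qquad\|y_\pm-q_\mp\|^2=(1-c)^2+|d|^2=4c^2,\\
\|q_\pm\|^2-\|y_\pm\|^2=c^2-1+M|d|^2\le0.
\end{gathered}
$$
Thus the assignment $0\mapsto0$, $q_\pm\mapsto q_\pm$, $y_\pm\mapsto q_\pm$ is nonexpansive.

Kirszbraun's theorem [16] states that a nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. Let $\widetilde Q$ be such an extension. Its fixed point set is convex, so it contains $K=\operatorname{conv}\{0,q_+,q_-\}$. Take $Q=P_K\widetilde Q$. □

## 3. Main Results

We begin with convergence beyond $2\alpha$. Neither $C$ nor $\{x_n\}$ is assumed to be bounded.

**Theorem 3.1.** *Let the data be as in Section 1, with (A1)–(A4), (C1) and (H2). Suppose that $\mu_n\to\mu\in(0,1)$ and*
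$$0<r<2\alpha(1+\kappa(\mu)),$$
*where $\kappa(\mu)$ is given by (2.9). Then, for every $x_0\in C$, the sequence (1.3) converges strongly to the solution $x^*$ of (1.2).*

*Proof.* Let $\kappa=\kappa(\mu)$, and take $G$ from Lemma 2.6. Put
$$a_n=r(Ax_n-Ax^*),\qquad w_n=x_n-a_n/\theta,\qquad X_n=(x_n,q_n,u_n,w_n).$$
Write $E_n,G_n,R_n$ for the values of $E,G,R$ at $X_n$.

First, we show that there are $\tau,c_0>0$ such that, for large $n$,
$$(1-\mu_n)D_n\ge-\tau E_n+4c_0R_n.\tag{3.1}$$
Consider the expression
$$\mathcal D_n(b)=\|u_n-x_n\|^2+2\langle a_n,u_n-x_n\rangle+b\|a_n\|^2+\mu\|u_n-q_n\|^2.$$
It is affine in $b$, and $\mathcal D_n(1/\theta)=-E_n$. For $b>1$ it is positive definite, so it dominates a fixed positive multiple of $R_n$. Since $2\alpha/r>1/\theta$, the number $2\alpha/r$ is a strict convex combination of $1/\theta$ and some $b>1$. By Lemma 2.1,
$$(1-\mu_n)D_n\ge\nu\mathcal D_n(2\alpha/r)-o(1)R_n.$$
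This proves (3.1).

Next, we show that
$$E_n+G_{n+1}-G_n\le o(\ell_n^2),\qquad\text{where}\quad\ell_n^2=R_n+R_{n+1}+\alpha_n(1+s_n).\tag{3.2}$$
Let $\eta_n=\|q_n-Qx_n\|$. By (H2) and Lemma 2.4, $\eta_n^2=o(\alpha_n)(1+s_n)$. The mappings involved are uniformly Lipschitz, so $1+s_{n+1}=O(1+s_n)$. Together with (C1), this gives $\eta_n+\eta_{n+1}=o(\ell_n)$.

By Lemma 2.3, $\|Qx-Qy\|=\|Qx-Q(Qy)\|\le\|x-Qy\|$ for all $x,y\in C$. Also
$$x_{n+1}-\mu q_n-\nu u_n=(\mu_n-\mu)(q_n-u_n)=o(\ell_n).$$
Hence $(X_n,X_{n+1})$ satisfies (2.5) up to errors $o(\ell_n)$. It satisfies (2.10) exactly. Indeed, the first inequality holds because $r/\theta<2\alpha$ makes $I-(r/\theta)A$ nonexpansive, and the second is (2.1).

Translate the eight points of $X_n,X_{n+1}$ by $-x_n$, divide them by $\ell_n$, and embed their span isometrically in $\mathbb R^8$. The resulting configurations are bounded. Each cluster point is a linked pair satisfying (2.10). Since $E$ and $G$ are translation invariant and homogeneous of degree two, Lemma 2.6 gives (3.2).

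Now define
$$V_n=s_n+\tau G_n-c_0R_n.$$
Combining (2.3), (3.1) and (3.2), we obtain, for large $n$,
$$V_{n+1}\le V_n-2c_0R_n+Z_n+o(\alpha_n)(1+s_n).\tag{3.3}$$
Since $s_{n+1}\ge0$, inequalities (2.3) and (3.1) also give
$$\tau E_n\ge-s_n+4c_0R_n-O(\alpha_n)(1+s_n).$$
Using $G_n\ge E_n/2$ and $|G_n|=O(R_n)$, we conclude that
$$\tfrac13s_n-o(1)\le V_n\le s_n+O(R_n).\tag{3.4}$$

Next, we show that for each $\epsilon>0$ there is $K_\epsilon$ such that, for large $n$,
$$\langle g,q_n-x^*\rangle\le\epsilon+K_\epsilon R_n+\tfrac14\beta s_n.\tag{3.5}$$
Otherwise, there are $n_j\to\infty$ with
$$\langle g,q_{n_j}-x^*\rangle>\epsilon+jR_{n_j}+\tfrac14\beta s_{n_j}.$$
The left side is at most $\|g\|(\sqrt{s_{n_j}}+\sqrt{R_{n_j}})$. Thus $s_{n_j}$ is bounded and $R_{n_j}\to0$. It follows that $x_{n_j}-q_{n_j}$, $x_{n_j}-Qx_{n_j}$ and $x_{n_j}-Ux_{n_j}$ tend to zero. As $r<4\alpha$, Lemmas 2.2 and 2.3 show that a weak cluster point $z$ of $x_{n_j}$ lies in $\Omega$. But $\langle g,z-x^*\rangle\ge\epsilon$, contradicting (1.2).

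Finally, insert (3.5) in (3.3) and use the upper bound in (3.4). The term $-2c_0R_n$ absorbs all terms of order $\alpha_nR_n$. Hence, for large $n$,
$$V_{n+1}\le(1-\beta\mu_n\alpha_n)V_n+3\epsilon\mu_n\alpha_n.$$
Since $\sum\mu_n\alpha_n=\infty$, we get $\limsup V_n\le3\epsilon/\beta$. As $\epsilon$ is arbitrary, the lower bound in (3.4) gives $s_n\to0$. □

The next two examples bound the threshold from above. In both, $C$ is compact, $F=I$, $\gamma=1$, $\mu_n=\mu$, and all the $S_i$ equal one nonexpansive retraction. Thus (H1) and (H2) hold, and $\{\alpha_n\}$ may be any sequence satisfying (C1).

*Example 3.2 (a cycle of period two).* Let $r>2\alpha(1+\kappa_0(\mu))$. Choose $k\in(\kappa_0,\sigma/3)$ with $2\alpha(1+k)\le r$. For small $\varphi>0$, put
$$\zeta=(1+k-k\cos\varphi)e^{i\varphi},\qquad b=\frac{k\sin\varphi}{1+k-k\cos\varphi}.$$
Then
$$(1+ib)\zeta=(1+k)e^{i\varphi}-k,\qquad\zeta=1+i\varphi-\tfrac12(1-k)\varphi^2+O(\varphi^3).\tag{3.6}$$
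As $\varphi\to0$, the number $M$ in (2.14) tends to $1+\sigma(1-k)$. Since $\psi(k)<0$, Lemma 2.7 applies for small $\varphi$.

Take $Q$, $f$ and $y_\pm$ from that lemma. Let $C$ be a closed ball containing $y_\pm$, $U_0y_\pm$ and the range of $Q$, and let $S_i=Q$. Define
$$J(t,z)=(-t,e^{i\varphi}z),\quad B(t,z)=(0,ibz),\quad A=\frac{1+k}r(I-J),\quad\phi(x,y)=\frac1r\langle Bx,y-x\rangle.$$
Since $J$ is an isometry, $A$ is inverse-strongly monotone with constant $r/(2+2k)\ge\alpha$. Since $B$ is skew, $\phi$ satisfies (A1)–(A4).

By (3.6), $(I+B)U_0=I-rA$. Hence $Ux=U_0x$ whenever $x$ and $U_0x$ lie in $C$. In particular, $0\in\Omega$. By (2.15), the sequence (1.3) started at $y_+$ alternates between $y_+$ and $y_-$ forever.

*Example 3.3 (a slow rotation).* Let $k=r/(2\alpha)-1>\mu$. Define $\zeta,b,A,\phi$ by the formulas of Example 3.2, on the factor $\mathbb C$ alone. Let $C$ be the closed unit disc, $S_i=I$ and $f=0$.

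Every normal vector to $C$ at $u$ has the form $tu$ with $t\ge0$. Therefore
$$Ux=\frac{1+ib}{1+t+ib}\,\zeta x$$
for some $t=t(x)\ge0$, with $t=0$ when $|\zeta x|\le1$. For small $\varphi$, the multiplier has argument in $[\varphi,\varphi+\arctan b]\subset(0,\pi/2)$. Hence $\Omega=\{0\}$, and $x_0\ne0$ implies $x_n\ne0$ for all $n$.

If $x_n\to0$, then eventually $x_{n+1}=(\mu(1-\alpha_n)+\nu\zeta)x_n$. This is impossible for small $\varphi$, because
$$|\mu+\nu\zeta|^2=1+\nu(k-\mu)\varphi^2+O(\varphi^3)>1.$$

Theorem 3.1 and these examples give statement (I).

**Corollary 3.4.** *For every $\mu\in(0,1)$, the threshold under (H2) and $\mu_n\to\mu$ satisfies*
$$2\alpha(1+\kappa(\mu))\le r^*(\mu)\le2\alpha\big(1+\min\{\kappa_0(\mu),\mu\}\big).$$
*The two bounds coincide for $\mu\le\mu_-$ and for $\mu\ge\mu_+$. For every $r$ above the upper bound, convergence fails for some problem on a compact set of dimension at most three.*

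When (1.1) is the equation $Az=0$, the same method settles every $\mu$, including the critical step itself.

**Theorem 3.5.** *Let $C=H$ and $\phi=0$, and assume (C1), (H2) and $\mu_n\to\mu\in(0,1)$. If $0<r<2\alpha(1+\kappa_1(\mu))$, then $x_n\to x^*$. For every $r\ge2\alpha(1+\kappa_1(\mu))$, there are such data in $\mathbb R^3$ for which $\{x_n\}$ has period two.*

*Proof.* Put $k=\kappa_1(\mu)$, $\lambda=1+2k$ and $\kappa=k/(1+k)$, so that $m=1+\sigma/(1+k)$. By (1.6),
$$4k^2+(4+2\sigma)k=\sigma(1+\sigma),$$
which is equivalent to $m(\sigma-3k)=k$. Also $\sigma\kappa\le mk$ and $\kappa\lambda=k+k^2(1-\kappa)$. Thus Lemma 2.5(ii) applies, and the first coefficient in (2.8) is zero.

Take $G$ from (2.7). Suppose that a linked pair satisfies
$$\|\Delta u+\lambda\Delta x\|^2\le2(1+k)\langle\Delta x,\Delta u+\lambda\Delta x\rangle.\tag{3.7}$$
Lemma 2.5 then gives
$$E+G'-G\le p_0\Big(\frac1{1+3k/2}-\frac1{1+k}\Big)\|\hat u\|^2\le0.\tag{3.8}$$

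Let $r<2\alpha(1+k)$, and use the states $X_n=(x_n,q_n,u_n,u_n)$. Here $U=I-rA$ and $Ax^*=0$. We check the three steps of the proof of Theorem 3.1 that depend on $U$.

First, inverse-strong monotonicity gives
$$D_n\ge\Big(\frac{2\alpha}r-1\Big)\|u_n-x_n\|^2+\mu_n\|u_n-q_n\|^2.$$
Choose $t\in(0,1)$ with $t\kappa>1-2\alpha/r$. Then (3.1) holds with $\tau=t\nu$ and some $c_0>0$.

Next, (3.7) is equivalent to $\|\Delta x-\Delta u\|^2\le2(1+k)\langle\Delta x,\Delta x-\Delta u\rangle$. This holds for $(X_n,X_{n+1})$ by inverse-strong monotonicity. Hence (3.2) follows as before, with (3.7) and (3.8) in place of (2.10) and Lemma 2.6.

Lastly, (3.5) follows by applying Lemma 2.2 to the nonexpansive mapping $I-\alpha A$ instead of $U$. The rest of the proof is unchanged, and $x_n\to x^*$.

For $r\ge2\alpha(1+k)$, take $A=2(1+k)I/r$ on $\mathbb R^3$. It is $\alpha$-inverse-strongly monotone, and $U=-\lambda I$. For $\zeta=-\lambda$ we have $M=m$, so (2.14) holds with equality. Lemma 2.7 gives a cycle of (1.3) with $S_i=Q$, $F=I$, $\gamma=1$ and $\mu_n=\mu$. □

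We turn to statement (III). Its proof uses two familiar devices: Maingé's use of the decrease in distance to control residuals [17], and Schu's comparison of consecutive powers [18].

**Theorem 3.6.** *Let the data be as in Section 1, with (A1)–(A4), (C1) and (C2). If $0<r<2\alpha$, or if $r=2\alpha$ and (H1) holds, then $x_n\to x^*$.*

*Proof.* By Lemma 2.1,
$$D_n\ge\Big(1-\frac r{2\alpha}\Big)\|u_n-x_n\|^2+\mu_n\|u_n-q_n\|^2\ge0.$$
Since $\|q_n-x^*\|=O(\sqrt{1+s_n})$, inequality (2.3) gives $s_{n+1}\le(1-\beta\mu_n\alpha_n)s_n+O(\mu_n\alpha_n)$ for large $n$. Thus $\{x_n\}$ is bounded.

Put $\overline D_n=\sum_{j=0}^{2N}D_{n+j}$. Consider a subsequence along which $\overline D_n\to0$, and write $\approx$ for a difference tending to zero along it. For $0\le j\le2N$,
$$x_{n+j+1}\approx u_{n+j}\approx q_{n+j}\approx W_{n+j}x_{n+j}.$$
If $r<2\alpha$, then also $u_{n+j}\approx x_{n+j}$. If (H1) holds, Lemma 2.3 and induction give $x_{n+j+1}\approx Qx_n$. In either case, $y_n=x_{n+1}$ satisfies
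$$q_{n+j}\approx y_n\quad(0\le j\le2N),\qquad Uy_n\approx y_n,\qquad W_{n+j}y_n\approx y_n\quad(1\le j\le2N).$$
For each $i$, the mappings $W_{n+1},\dots,W_{n+2N}$ include two consecutive powers $S_i^p$ and $S_i^{p+1}$. Hence $S_iy_n\approx S_i^{p+1}y_n\approx y_n$. By Lemma 2.2, all weak cluster points of $y_n$ along the subsequence lie in $\Omega$.

As in the proof of (3.5), it follows that for each $\epsilon>0$ and all large $n$,
$$\langle g,q_{n+j}-x^*\rangle\le\epsilon+K_\epsilon\overline D_n,\qquad0\le j\le2N.$$
Sum (2.3) over the indices $n,\dots,n+2N$, and put $\overline s_n=\sum_{j=0}^{2N}s_{n+j}$. By (C1) and (C2), there are $c_1,c_2>0$, independent of $\epsilon$, such that
$$\overline s_{n+1}\le(1-c_1\alpha_n)\overline s_n+c_2\epsilon\alpha_n$$
for large $n$. Therefore $\overline s_n\to0$. □

The following examples show that both ranges in Theorem 3.6 are exact. In both, $\phi=0$, $F=I$ and $\gamma=1$.

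*Example 3.7.* Let $N\ge2$ and $r\ge2\alpha$, and let $C$ be the closed unit ball of $\mathbb R^3$. Let $J$ be the rotation through $2\pi/N$ about the third axis. Define
$$b_n=J^n(1,0,1)/\sqrt2,\qquad S_ix=\|x\|b_i,\qquad A=(I-J)/r,\qquad f\equiv(0,0,1).$$
Then $U=J$, $W_nx=\|x\|b_{n+1}$ and $\Omega=\{0\}$. The numbers $t_n=\langle x_n,b_n\rangle$ satisfy
$$t_{n+1}\ge(1-\mu_n\alpha_n)t_n+\mu_n\alpha_n/\sqrt2.$$
Hence $\liminf\|x_n\|\ge1/\sqrt2$ for every $x_0$.

*Example 3.8.* Let $k=r/(2\alpha)-1>0$, $N=1$, $f=0$ and $\mu_n=\mu$. Choose $\alpha_n\le\nu k/2$ satisfying (C1). Let $C=H=\ell^2$, with basis $e_0,e_1,\dots$, right shift $\Sigma$ and closed unit ball $\mathbb B$.

The mapping $S_1=\Sigma(I-P_{\mathbb B})$ is nonexpansive. It fixes $0$, and
$$S_1^px=\max\{0,1-p/\|x\|\}\,\Sigma^px,\qquad x\ne0.$$
Thus $S_1^p$ vanishes on the ball of radius $p$, so (H1) holds. Also $\|S_1^px-\Sigma^px\|\le p$.

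Put $j_n=n(n+1)/2$. Let $J$ be the linear mapping that sends $e_{j_n}$ to $e_{j_{n+1}}$ and annihilates the other basis vectors. Take $A=(I-J)/(2\alpha)$, so that $U=(1+k)J-kI$ and $\Omega=\{0\}$. All hypotheses of [6, Theorem 3.1] hold except $r<2\alpha$.

If $x_0=t_0e_0$, then $x_n$ is supported on the indices at most $j_n$. As long as $t_n=\langle x_n,e_{j_n}\rangle$ is nonnegative,
$$t_{n+1}\ge\mu(1-\alpha_n)(t_n-n-1)+\nu(1+k)t_n\ge(1+\nu k/2)t_n-(n+1).$$
For $t_0>\sum_{n\ge1}n(1+\nu k/2)^{-n}$, it follows that $\|x_n\|\to\infty$. In particular, (H2) cannot be replaced by (H1) in Theorem 3.1.

Removing the viscosity term gives a result that can be compared directly with (1.4).

**Corollary 3.9.** *Let $Q$ be any nonexpansive retraction of $C$ with $\mathrm{Fix}(Q)\cap\mathrm{EP}\ne\emptyset$, and let $\mu\in(0,1)$. If $0<r<2\alpha(1+\kappa(\mu))$, then*
$$x_{n+1}=\mu Qx_n+(1-\mu)T_r(x_n-rAx_n)$$
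*converges weakly to a point of $\mathrm{Fix}(Q)\cap\mathrm{EP}$. For $\mu\le\mu_-$ and for $\mu\ge\mu_+$, the constant $\kappa(\mu)$ cannot be increased.*

*Proof.* Use the notation of Theorem 3.1, with $q_n=Qx_n$ and with any $z\in\mathrm{Fix}(Q)\cap\mathrm{EP}$ in place of $x^*$. Consecutive states satisfy (2.5) and (2.10) exactly, and
$$0\le s_{n+1}\le s_n-\nu D_n\le s_n+\tau E_n-4c_0R_n.$$
By Lemma 2.6, $s_n+\tau G_n$ is at least $s_n/2$ and decreases by at least $4c_0R_n$ at each step. Hence $\sum R_n<\infty$, and $\|x_n-z\|$ converges.

By Lemma 2.2, every weak cluster point lies in $\mathrm{Fix}(Q)\cap\mathrm{EP}$. If $z,z'$ are two of them, then $\langle x_n,z-z'\rangle$ converges, which forces $z=z'$. Examples 3.2 and 3.3 remain valid with $\alpha_n=0$ and give the last assertion. □

*Remark 3.10.* Corollary 3.9 improves (1.4) for every $\mu$ when $Q$ is not averaged. For $\mu\ge\mu_+$ it does so even for metric projections, since $2\alpha(1+\mu)>4\alpha/(2-\mu)$. We have not determined $r^*(\mu)$ for $\mu_-<\mu<\mu_+$, or the behavior of the general algorithm at $r=r^*(\mu)$. We also do not know whether the rate $\varepsilon_n^2/\alpha_n\to0$ can be dropped when $C$ is bounded and (H1) holds.

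## References

[1] K. Goebel and W. A. Kirk, "A fixed point theorem for asymptotically nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 35, pp. 171–174, 1972.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] S. Takahashi and W. Takahashi, "Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space," *Nonlinear Analysis*, vol. 69, pp. 1025–1033, 2008.

[4] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[5] Y. Yao and Y.-C. Liou, "Composite algorithms for minimization over the solutions of equilibrium problems and fixed point problems," *Abstract and Applied Analysis*, vol. 2010, Article ID 763506, 2010.

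[6] R. Wangkeeree, U. Kamraksa, and R. Wangkeeree, "A general composite algorithms for solving general equilibrium problems and fixed point problems in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2011, Article ID 976412, 2011.

[7] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[8] P. Giselsson and W. M. Moursi, "On compositions of special cases of Lipschitz continuous operators," arXiv:1912.13165, 2019.

[9] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," arXiv:1910.14185, version of November 2020.

[10] F. J. Aragón-Artacho and D. Torregrosa-Belén, "A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes," arXiv:2108.01318, 2021.

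[11] F. Kohsaka and W. Takahashi, "Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces," *Archiv der Mathematik*, vol. 91, pp. 166–177, 2008.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[13] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: tight contraction factors and optimal parameter selection," *SIAM Journal on Optimization*, vol. 30, pp. 2251–2271, 2020.

[14] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: a constructive approach," *IEEE Control Systems Letters*, vol. 7, pp. 2485–2490, 2023.

[15] H. K. Xu, "Existence and convergence for fixed points of mappings of asymptotically nonexpansive type," *Nonlinear Analysis*, vol. 16, pp. 1139–1146, 1991.

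[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.

[17] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[18] J. Schu, "Iterative construction of fixed points of asymptotically nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 158, pp. 407–413, 1991.
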